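# Newton's Method with Exact Line Searches at a Singular Solvent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast Newton's method with exact line searches converges to a simple singular solvent of $AX^2+BX+C=0$, where $A$ is nonsingular and of order at least 2. For almost every direction, an iteration started close enough to the solvent in that direction converges linearly, and no faster, and its step lengths approach a periodic sequence. The worst rate is governed by a product $\kappa$ of two eigenvalue condition numbers. For $\kappa=1$ the rate is $\sqrt2-1$, compared with $1/2$ without line searches. As $\kappa\to\infty$ the worst rate is $1-(4/\pi+o(1))(\log\kappa)/\kappa$, so exact line searches can slow Newton's method by an arbitrarily large factor.

**Key words.** quadratic matrix equation, singular solvent, Newton's method, exact line searches, rate of convergence, circle map

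**AMS subject classifications.** 65F45, 65H10, 37E10

## 1. Introduction

A solution, or solvent, of the quadratic matrix equation

$$Q(X)=AX^2+BX+C=0 \tag{1.1}$$

splits the associated quadratic eigenvalue problem into two linear eigenvalue problems. Newton's method for (1.1) obtains a correction $E$ from

$$D_X(E):=AEX+(AX+B)E=-Q(X).$$

Higham and Kim [10], adapting the work of Benner and Byers [2] on Riccati equations, replace $X$ by $X+tE$, where $t$ minimizes

$$p(t)=\|Q(X+tE)\|_F^2$$

over $[0,2]$. They prove that quadratic convergence is retained if the Fréchet derivative at the solvent is nonsingular. Improving convergence when it is singular is one of their open problems.

We ask what the exact line search itself does in the singular case. There is reason to hope that it already provides a cure. At a simple singularity the pure Newton method converges with ratio $1/2$ from almost every direction [4], [7], [13], and its error aligns with the null space of the derivative. A doubled step then removes most of the error. This is the basis of the accelerations of Griewank [8], Kelley and Suresh [11], and Guo and Lancaster [9]. The doubled step is available to the line search, and it is exact when the error lies in the null space.

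The closest earlier work on line searches at singular solutions is that of Fischer, Izmailov, and Solodov [5]. They give conditions under which an Armijo search ultimately accepts $t=1$, so that the ratio $1/2$ is retained. Dallas and Pollock [3] analyze Anderson acceleration at such solutions. We know of no determination of the rate for exact line searches.

We obtain two main results, both for a simple singular solvent as defined in section 2. First, the hoped-for cure does not occur. For sufficiently close starts in almost every direction, the convergence is exactly linear and the step lengths are asymptotically periodic (Theorem 5.4). In the best conditioned case they converge to $4-2\sqrt2$ and the error ratio converges to $\sqrt2-1$. This is a counterpart for Newton's method of Akaike's theorem on the zigzagging of steepest descent [1], though here the period can be arbitrarily long. Second, we find the worst rate in terms of a condition number $\kappa$, with the sharp asymptotic constant (Theorem 6.1). Both results come from reducing the iteration to an explicit map of the circle.

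## 2. Singular solvents

Throughout, all matrices belong to $\mathbb K^{n\times n}$, where $\mathbb K=\mathbb R$ or $\mathbb C$ and $n\ge2$. We assume that $A$ is nonsingular and that arithmetic is exact. We use the Frobenius norm and the real inner product $\langle Y,Z\rangle=\operatorname{Re}\operatorname{trace}(Y^*Z)$.

Let $X_*$ be a solvent, $D=D_{X_*}$, and $S=-(AX_*+B)A^{-1}$. Then

$$Q(\lambda)=(\lambda I-S)A(\lambda I-X_*),\qquad D(E)=(AE)X_*-S(AE).$$

Hence $D$ is singular precisely when $X_*$ and $S$ share an eigenvalue. We call $X_*$ a *simple singular solvent* if they share exactly one eigenvalue $\lambda$, this eigenvalue is simple for each matrix, and it is defective as a double eigenvalue of $Q$. We assume this from now on.

Let $x_1,u_1$ be right and left eigenvectors of $X_*$ for $\lambda$, and let $x_2,u_2$ be those of $S$. By the factorization, defectiveness means that $u_1^*A^{-1}x_2\ne0$. The null space of $D$ is spanned by $\Phi=A^{-1}x_2u_1^*$, and its range is $\mathcal R=\{Y:u_2^*Yx_1=0\}$. The matrix

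$$N=A\Phi^2=(u_1^*A^{-1}x_2)\,x_2u_1^*$$

therefore lies outside $\mathcal R$, and

$$\kappa:=\frac{\|N\|}{\operatorname{dist}(N,\mathcal R)}=\frac{\|u_1\|\,\|x_1\|}{|u_1^*x_1|}\cdot\frac{\|u_2\|\,\|x_2\|}{|u_2^*x_2|}. \tag{2.1}$$

Thus $\kappa$ is the product of the condition numbers of $\lambda$ as an eigenvalue of $X_*$ and of $S$. We put $M=(\kappa^2-1)^{1/2}$.

With the notation $Y\circ Z=\frac12A(YZ+ZY)$ we have

$$Q(X_*+Z)=DZ+Z\circ Z,\qquad D_{X_*+Z}(E)=DE+2Z\circ E. \tag{2.2}$$

## 3. The line search

For the Newton correction, $Q(X+tE)=(1-t)Q(X)+t^2AE^2$. It follows that

$$p\big(t/(t-1)\big)=p(t)/(t-1)^4,\qquad t\neq 1.$$

If $t\notin[0,2]$ then $t/(t-1)\in(0,2)$ and $|t-1|>1$. So the minimum over $[0,2]$ is always the minimum over $\mathbb R$, as was observed experimentally in [10, sec. 7].

It is convenient to set $s=1-t/2$, $H=4AE^2$, and $G=Q(X)-H=-Q(X+2E)$. Then

$$Q(X+tE)=R(s):=(2s-1)G+s^2H.$$

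Suppose that $G$ and $H$ are linearly independent over $\mathbb R$. Choose an orthonormal basis $U,V$ of their real span, with $U=\pm G/\|G\|$, such that

$$H=\delta(mU+V),\qquad Q(X)=\delta(yU+V),\qquad\delta>0.$$

We call $(m,y)$ the *state* of the pair $(G,H)$, or of $X$. It satisfies $y\ne m$ and is determined up to a simultaneous change of sign. The sine of the angle between $G$ and $H$ is $(1+m^2)^{-1/2}$.

**Lemma 3.1.** *The minimizing $s$ is unique and lies in $(0,1)$. For this $s$ we have $R(s)=\delta s^2(y_+U+V)$, where $y_+=T_m(y)$ is the unique solution of*

$$y=\varphi_m(y_+):=\frac{my_+^3-1}{y_+(y_+^2+my_++2)},\qquad 1+my_+>0. \tag{3.1}$$

*Moreover,*

$$s=\frac{1+yy_+}{1+y_+^2}=\frac{1+my_+}{2+my_++y_+^2}. \tag{3.2}$$

*Proof.* The derivative of $\|R(s)\|^2$ is negative at $0$ and positive at $1$. At a minimizer, therefore, $0<s<1$ and $R=R(s)$ is orthogonal to $G+sH$. This gives

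$$\|R\|^2=s(1-s)\langle R,H\rangle=s\langle R,G+H\rangle. \tag{3.3}$$

Writing (3.3) in coordinates yields $1+my_+>0$ and (3.2), and eliminating $s$ yields (3.1).

For uniqueness we may take $m\ge0$, because $\varphi_{-m}(-y)=-\varphi_m(y)$. We have

$$\varphi_m(y)-m=-\frac{(1+my)^2}{y(y^2+my+2)},\qquad \varphi_m'(y)=\frac{(1+my)(my^3+3y^2+2)}{y^2(y^2+my+2)^2}.$$

Hence $\varphi_m$ maps $(0,\infty)$ onto $(-\infty,m)$ and $(-1/m,0)$ onto $(m,\infty)$, in each case with positive derivative. Here $-1/0$ means $-\infty$. ∎

The proof shows that $T_m(y)$ is smooth in $(m,y)$ for $y\ne m$.

The map is simpler in terms of angles. Put $\alpha=\arctan y$, $\alpha_+=\arctan y_+$, and $\Delta=\alpha_+-\alpha$. From (3.2) we have $y_+(y_+-y)=(1-s)(1+y_+^2)$, and so

$$\cot\Delta=w_m(\alpha_+),\qquad w_m(\alpha):=\sin\alpha\cos\alpha+m\sin^2\alpha, \tag{3.4}$$

$$s=\cos\Delta\,\frac{\cos\alpha_+}{\cos\alpha}. \tag{3.5}$$

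We also need three inequalities. For $|m|\le M+1$ there are constants $\gamma<1$ and $c>0$ such that

$$\|R\|\le\gamma\|Q(X)\|,\qquad |2s-1|\,\|G\|\le2s\|H\|,\qquad s\ge c\min(1,\|G\|/\|H\|). \tag{3.6}$$

Indeed, (3.3) gives $\|R\|=s\cos\Delta\,\|Q(X)\|$, and $|\cot\Delta|\le1+|m|$, which proves the first. It also gives $\|R\|\le s\|H\|$, which proves the second. The third follows because $\|R\|\ge\frac12(1+m^2)^{-1/2}\|G\|$ when $s\le1/4$.

## 4. Local convergence

Write

$$X-X_*=Z=z\Phi+W,\qquad \operatorname{trace}(\Phi^*W)=0,\qquad \eta=|z|+\|W\|/|z|.$$

A small $\eta$ means that $X$ is near $X_*$ and that the error is nearly a null vector of $D$. In this section the implied constants depend only on $A$, $B$, $C$, and $X_*$ (with $\Phi$ fixed). A subscript $+$ refers to the next iterate. The first lemma is a version for (1.1) of the usual expansions at a simple singularity [4], [8].

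**Lemma 4.1.** *For sufficiently small $\eta$, the operator $D_X$ is nonsingular, $\|Q(X)\|\asymp|z|^2+\|W\|$, and*

$$G=DW+O(|z|\,\|W\|),\qquad H=z^2N+O(|z|\,\|W\|). \tag{4.1}$$

*For every step length $t\in[0,2]$,*

$$z_+=sz+O(\|W\|),\qquad W_+=(2s-1)W+O(|z|\,\|W\|). \tag{4.2}$$

*Proof.* By (2.2), $Q(X)=DW+z^2N+O(|z|\|W\|)$, and $N\notin\mathcal R$ gives the estimate for its norm. Similarly, if $\operatorname{trace}(\Phi^*\Omega)=0$ then

$$D_X(\zeta\Phi+\Omega)=D\Omega+2z\zeta N+O\big(\eta(\|\Omega\|+|z\zeta|)\big).$$

The norm of the right-hand side is comparable to $\|\Omega\|+|z\zeta|$, so $D_X$ is nonsingular.

The Newton equation gives $D_X(Z+2E+W)=2Z\circ W$. Therefore

$$Z+2E=-W+\zeta\Phi+\Omega,\qquad \zeta=O(\|W\|),\quad\Omega=O(|z|\,\|W\|).$$

Substituting this into $G=-Q(X+2E)$ proves (4.1). The identity $Z+tE=sZ+(1-s)(Z+2E)$ proves (4.2). ∎

If $W=0$, the exact line search takes $t=2$ and reaches $X_*$. Otherwise (2.1) and (4.1) show that the state is defined and that $|m|\le M+O(\eta)$.

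**Theorem 4.2.** *If $\eta_0$ is sufficiently small, then Newton's method with exact line searches either reaches $X_*$ or produces an infinite sequence with $\eta_k=O(\gamma^{k/2}\eta_0)$. At every step with $W\neq0$,*

$$\|X_+-X_*\|=s\|X-X_*\|(1+O(\eta)), \tag{4.3}$$

$$G_+=(2s-1)G+O(\eta\|H\|),\qquad H_+=s^2H+O(\eta s^2\|H\|). \tag{4.4}$$

*Proof.* By (4.1), the last two inequalities in (3.6) give

$$|2s-1|\,\|W\|=O(s|z|^2),\qquad \|W\|=O(s\eta|z|).$$

Hence (4.2) yields $z_+=sz(1+O(\eta))$ and $\|W_+\|=O(|z||z_+|)$. In particular,

$$\eta_+=O(|z|)=O(\|Q(X)\|^{1/2}).$$

Since $\|Q(X_0)\|=O(\eta_0^2)$ and each step multiplies the residual norm by at most $\gamma$, the bound on $\eta_k$ follows by induction. The same estimates give (4.3). Applying (4.1) at both $X$ and $X_+$ gives (4.4). ∎

## 5. Periodicity

By (4.4), the states of the iterates nearly follow the map $(m,y)\mapsto(m,T_m(y))$. We call a state *regular* if the orbit of $y$ under $T_m$ never meets $m$ and converges to a cycle of $T_m$ whose multiplier has modulus less than 1. If the cycle has length $\ell$, we define its *rate* by

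$$\rho(m,y)=(s_1\cdots s_\ell)^{1/\ell}=(\cos\Delta_1\cdots\cos\Delta_\ell)^{1/\ell}\in(0,1), \tag{5.1}$$

where the second equality comes from (3.5). By the implicit function theorem, the regular states form an open set on which $\rho$ is continuous.

**Lemma 5.1.** *Let $(\bar m,\bar y)$ be regular. If $\eta_0$ is small enough and the state of $X_0$ is close enough to $(\bar m,\bar y)$, then $m_k$ converges to a limit $m_\infty$ with $|m_\infty|\le M$, and $y_k$ approaches a cycle of $T_{m_\infty}$. The step lengths approach those of this cycle, and $\|X_k-X_*\|^{1/k}$ converges to its rate. As $\eta_0\to0$ and the initial state tends to $(\bar m,\bar y)$, this cycle tends to the one attracting $\bar y$.*

*Proof.* The closure of the orbit of $\bar y$ is compact and excludes $\bar m$. For states near it, $s$ and $|2s-1|$ are bounded away from zero and $\|G\|\asymp\|H\|$. With consistent choices of sign, (4.4) therefore gives

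$$(m_{k+1},y_{k+1})=(m_k,T_{m_k}(y_k))+O(\gamma^{k/2}\eta_0).$$

After a fixed number of steps, $y_k$ lies in a neighborhood of a point of the cycle on which $T_m^\ell$ contracts by a factor $\theta<1$ for all $m$ near $\bar m$. Its fixed point $y^*(m)$ is smooth in $m$. Thus $e_k=|y_k-y^*(m_k)|$ satisfies

$$e_{k+\ell}\le\theta e_k+O(\gamma^{k/2}\eta_0).$$

By induction the states remain in the chosen neighborhoods, $m_k=m_0+O(\eta_0)$, $m_k$ converges, and $e_{k+j\ell}\to0$ as $j\to\infty$. Now use (3.2) and (4.3). ∎

The inverse of $T_m$ extends to a circle map with a flat interval. For several classes of such maps it is known that almost every parameter gives a periodic orbit [12], [14]. Our map has zero derivative at just one end of the flat interval, and we give a direct proof. The use of closest returns and distortion bounds is borrowed from that literature; see also [6].

**Lemma 5.2.** *Almost every state is regular. Every state with $m=0$ is regular, and along its orbit $s\to\sqrt2-1$.*

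*Proof.* For $m=0$, (3.1) says that $y$ changes sign at each step and that

$$\log|y|=-\log|y_+|-\log(2+y_+^2).$$

The map $\log|y|\mapsto\log|y_+|$ has derivative in $(-1,0)$. Its fixed point, given by $y^2=\sqrt2-1$, thus attracts every orbit. At that point $s=1/(2+y^2)=\sqrt2-1$.

By symmetry it remains to treat $m>0$. Put $\mu=\arctan m$ and use the variable $\beta=\alpha-\mu$, so that

$$w=w_m(\beta+\mu)=\sin\beta\cos\beta+m\cos^2\beta.$$

Taking arccot with values in $(0,\pi)$, define

$$F_m(\beta)=\begin{cases}\beta-\operatorname{arccot}w,&-\pi/2\le\beta\le\pi/2-\mu,\\ 0,&\beta\in I_m:=[\pi/2-\mu,\pi/2],\end{cases}$$

and extend it by $F_m(\beta+\pi)=F_m(\beta)+\pi$. On the first interval,

$$\partial_mF=\frac{\cos^2\beta}{1+w^2},\qquad \partial_\beta F=\cos\beta\,\frac{2(\cos\beta-m\sin\beta)+\cos\beta\,(\sin\beta+m\cos\beta)^2}{1+w^2}, \tag{5.2}$$

and the last fraction is positive on the whole closed interval. Thus $F_m(\beta)$ is continuous and nondecreasing in both variables. By (3.4), an orbit of $T_m$ lifts to a sequence satisfying $F_m(\beta_{k+1})=\beta_k$, whose terms after the first avoid $I_m$ modulo $\pi$. Let $\xi_j(m)=F_m^j(0)$.

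(1) *The set $\mathcal E$ of $m$ for which $F_m$ has no periodic point modulo $\pi$ has measure zero.*

Let $m_0\in\mathcal E$ and $\mu_0=\arctan m_0$. The distribution function of an invariant measure gives Poincaré's semiconjugacy: a continuous nondecreasing function $\chi$ with

$$\chi(\beta+\pi)=\chi(\beta)+\pi,\qquad \chi(F_{m_0}(\beta))=\chi(\beta)+\nu,$$

where $\nu/\pi$ is irrational. It is constant on $I_{m_0}$, and $\chi(\xi_j(m_0))=\chi(I_{m_0})+(j+1)\nu$.

The continued fraction of $\nu/\pi$ provides arbitrarily large $k$ such that

$$(k+1)\nu\equiv d \pmod \pi,\qquad 0<d<\operatorname{dist}(j\nu,\pi\mathbb Z)\quad(1\le j\le k).$$

Let $[a,a+\mu_0]$ be the translate of $I_{m_0}$ that immediately precedes $\xi_k(m_0)$, and put $J=[a,\xi_k(m_0)]$. Then $\chi(J)$ has length $d$.

Suppose that $m_0/2\le m\le m_0$ and $\xi_k(m)\ge a$. Put $J_j=[\xi_j(m),\xi_j(m_0)]$. By monotonicity, $F_{m_0}^{k-j}(J_j)\subset J$, and so $\chi(J_j)\subset\chi(J)-(k-j)\nu$. Hence $J_0,\dots,J_{k-1},J$ are disjoint modulo $\pi$. In particular, the $J_j$ with $j<k$ avoid $I_{m_0}\supset I_m$ and have total length at most $\pi$.

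By (5.2),

$$|J_{j+1}|\ge c\,(m_0-m)\cos^2\xi_j(m_0)$$

for some $c>0$ depending only on $m_0$. Since $\cos\beta$ and $\cos F_{m_0}(\beta)$ have no common zero, summation gives $m_0-m=O(1/k)$. For large $k$, therefore, $\xi_k(m_0/2)<a$, and there are $m_1<m_2<m_0$ with

$$\xi_k(m_1)=a+\mu_0/2,\qquad\xi_k(m_2)=a+\mu_0,\qquad m_0-m_1=O(1/k).$$

For $m\in[m_1,m_2]$ the point $\xi_k(m)$ lies in a translate of $I_m$. Then $0$ is periodic, so $m\notin\mathcal E$.

On $[m_1,m_0]$ the chain rule gives

$$\xi_k'(m)=\sum_{j<k}\partial_mF(\xi_j)\prod_{j<i<k}\partial_\beta F(\xi_i).$$

On the set $m_0/2\le m\le m_0$, $-\pi/2<\beta\le\pi/2-\mu_0$, the logarithms of the two functions in (5.2) have partial derivatives that are bounded below. The reason is that their only singular part is a positive multiple of $\log\cos\beta$, whose derivative is at least $-1/m_0$.

Take the intervals $J_j$ belonging to $m_1$. For $m_1\le m\le m'\le m_0$, each term of the sum at $m$ is at most

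$$\exp\Big(O\Big(\sum_{j<k}|J_j|+k(m_0-m_1)\Big)\Big)$$

times the same term at $m'$. Hence $\xi_k'(m)\le K\xi_k'(m')$, with $K$ independent of $k$. Now $\xi_k$ increases by $\mu_0/2$ on $[m_1,m_2]$ and by less than $\pi$ on $[m_2,m_0]$. Therefore

$$m_0-m_2\le(2\pi K/\mu_0)(m_2-m_1).$$

So $m_0$ is not a density point of the Borel set $\mathcal E$, and Lebesgue's density theorem proves (1).

(2) *For almost every $m\notin\mathcal E$, all but countably many $y$ give regular states.*

For some integers $\ell\geq1$ and $i$, the nondecreasing map $P=F_m^\ell+i\pi$ has a fixed point. Along an infinite orbit of $T_m$, the numbers $b_k=\beta_{k\ell}-ki\pi$ satisfy $P(b_{k+1})=b_k$. They form a monotone sequence that cannot cross a fixed point of $P$. Since the fixed points repeat with period $\pi$, the sequence converges. The limiting cycle of $F_m$ avoids the interior of $I_m$.

If this cycle contains an endpoint of $I_m$, then it contains $0$, and the first $\xi_j(m)$ to meet $I_m$ modulo $\pi$ is an endpoint. Here $\xi_j'(m)>0$, whereas the endpoints are nonincreasing in $m$. This case therefore occurs for only countably many $m$.

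Otherwise the cycle is a cycle of $T_m$, and $\partial_mP>0$ there. The nearby solutions of $P(\beta)=\beta$ form a smooth curve $m=m(\beta)$, and the multiplier equals 1 only at critical points of this function. Countably many such curves suffice. By Sard's theorem, for almost every $m$ no cycle has multiplier 1.

For these $m$ there are only countably many cycles. As $T_m$ is injective, an orbit converging to a repelling cycle must lie on it, and only countably many orbits meet $m$. This proves (2), and Fubini's theorem completes the proof. ∎

We next consider an arbitrary starting direction. Let $\psi$ be the $\mathbb K$-linear functional that vanishes on $\mathcal R$ and has $\psi(N)=1$.

**Lemma 5.3.** *For $Z$ in an open set of full measure, the first iterate from $X_0=X_*+rZ$ has $\eta_1=O(r)$ as $r\to0^+$, and its state converges to a state $(m(Z),y(Z))$. This limit is continuous in $Z$ up to sign, satisfies $|m(Z)|\le M$, and is regular for almost every $Z$. Every $(\bar m,0)$ with $0<\bar m\le M$ is a limit of such states.*

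*Proof.* Assume that $DZ$, $\psi(Z\circ\Phi)$, and $\psi(Z\circ Z)$ are nonzero. Write $X_0+E-X_*=r\zeta\Phi+r^2\Omega$, where $\operatorname{trace}(\Phi^*\Omega)=0$. The Newton equation becomes

$$D\Omega+2\zeta Z\circ\Phi+2rZ\circ\Omega=Z\circ Z.$$

This linear system for $(\zeta,\Omega)$ is nonsingular at $r=0$. Hence

$$E=r\widehat E+O(r^2),\qquad \widehat E=\widehat\zeta\,\Phi-Z,\qquad \widehat\zeta=\frac{\psi(Z\circ Z)}{2\psi(Z\circ\Phi)}.$$

Comparison with $t=1$ shows that the optimal step has $1-t=O(r)$. Thus $X_1-X_*=r\widehat\zeta\Phi+O(r^2)$ and $\eta_1=O(r)$.

Moreover, $r^{-2}Q(X_1)$ tends to the matrix $\widehat R$ obtained from $A\widehat E^2$ by subtracting its orthogonal projection on the real line through $D\widehat E=-DZ$. By (4.1),

$$r^{-2}H_1\to\widehat H=\widehat\zeta^2N=\psi(A\widehat E^2)N,\qquad r^{-2}G_1\to\widehat G=\widehat R-\widehat H\in\mathcal R.$$

Whenever $\widehat G\ne0$, the limiting state is that of $(\widehat G,\widehat H)$. It has $|m|\le M$ by (2.1), and

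$$\sigma_1:=\frac{\|\widehat R\|^2}{\|\widehat H\|^2}=\frac{1+y^2}{1+m^2},\qquad \sigma_2:=\frac{\langle\widehat R,\widehat H\rangle}{\|\widehat H\|^2}=\frac{1+my}{1+m^2}. \tag{5.3}$$

Both $\sigma_i$ are rational functions of the real coordinates of $Z$.

We claim that $\sigma_1\not\equiv\sigma_2$. The map $Z\mapsto\widehat E$ is a local diffeomorphism at $\Phi$, since it halves and negates multiples of $\Phi$ and negates the component orthogonal to $\Phi$. It is therefore enough to find one $\widehat E$ at which the rational function $\langle\widehat R,\widehat R-\widehat H\rangle$ of $\widehat E$ is nonzero. Take $\widehat E=A^{-1}fg^*$, where $g^*x_1=0$, $g^*A^{-1}f\ne0$, and $f$ is not an eigenvector of $S$. Such vectors exist because $n\ge2$ and $S$ is not a multiple of $I$. Then $A\widehat E^2$ is a nonzero multiple of $fg^*$, so $\widehat H=0$. On the other hand, $D\widehat E=fg^*X_*-Sfg^*$ is not a multiple of $fg^*$, so $\widehat R\ne0$. This proves the claim.

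In particular, $\widehat G\ne0$ on an open set of full measure. If $\kappa=1$ then $m(Z)=0$, and Lemma 5.2 finishes the proof.

Let $\kappa>1$. Take $Z=\Phi+\epsilon W$, with $U=DW/\|DW\|$, and let $\epsilon\to0^+$. Then

$$4\widehat H\to N,\qquad 4\widehat R\to N-\langle N,U\rangle U.$$

As $U$ ranges over the unit vectors of $\mathcal R$, the limits of the states include every $(\bar m,0)$ with $0<\bar m\le M$. Under (5.3) these fill a segment of the line $\sigma_1=\sigma_2$.

If the Jacobian of $(\sigma_1,\sigma_2)$ had rank less than 2 everywhere, the two functions would satisfy an irreducible polynomial relation. That relation would hold on the segment, and so would be $\sigma_1=\sigma_2$, contrary to the claim. The rank is therefore 2 almost everywhere, and inverse images of null sets are null. By Lemma 5.2, the image under (5.3) of the states that are not regular is null. ∎

Let $\mathcal Z$ be the set of directions $Z$ whose limiting state is regular. It is an open cone of full measure. For $Z\in\mathcal Z$, write $\rho(Z)=\rho(m(Z),y(Z))$. Lemmas 5.1–5.3 and (4.3) give our first main result.

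**Theorem 5.4.** *Let $X_*$ be a simple singular solvent and $Z\in\mathcal Z$. For all sufficiently small $r>0$, Newton's method with exact line searches started at $X_*+rZ$ has the following properties.*

1. *It converges to $X_*$, and $\lim_k\|X_k-X_*\|^{1/k}$ exists and lies in $(0,1)$. This limit tends to $\rho(Z)$ as $r\to0$.*
2. *The step lengths $t_k$ approach a periodic sequence.*
3. *If $\kappa=1$, then*

$$t_k\to4-2\sqrt2,\qquad \frac{\|X_{k+1}-X_*\|}{\|X_k-X_*\|}\to\sqrt2-1.$$

## 6. Conditioning

For $\kappa=1$ the line search is modestly better than the pure Newton method. For large $\kappa$ it can be far worse.

**Theorem 6.1.** *For simple singular solvents, as $\kappa\to\infty$,*

$$\sup_{Z\in\mathcal Z}\rho(Z)=1-\Big(\frac4\pi+o(1)\Big)\frac{\log\kappa}{\kappa},$$

*uniformly in $n$, $A$, $B$, and $C$. There is a nonempty open cone of directions on which $\rho(Z)$ has this asymptotic form and, for sufficiently close starts, the limiting step lengths have minimal period $(\pi/4+o(1))\kappa$.*

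*Proof.* We may take $m\ge0$. All implied constants in this proof are absolute. By section 3, a step from $y<m$ has $y_+>\max(y,0)$. A step from $y>m$, which we call a *jump*, has $y_+\in(-1/m,0)$. A *run* is a piece of an orbit that starts in $(-1/m,0]$ and ends at its first point beyond $m$. Every cycle consists of runs, each followed by a jump.

(1) *Length of a run.* Let $m$ be large. Within a run,

$$0<\Delta_i\le\alpha_{i+1}+1/m,\qquad \cot\Delta_i\ge m\sin^2\alpha_{i+1}.$$

Using the first bound when $\alpha_{i+1}\le m^{-1/3}$, and the second otherwise, gives $\Delta_i=O(m^{-1/3})$. Both $w_m$ and $w_m'$ are $O(m)$, and the run starts and ends within $O(1/m)$ of the angles $0$ and $\pi/2$. By (3.4), its number of steps is

$$\sum_iw_m(\alpha_{i+1})\tan\Delta_i=\int_0^{\pi/2}w_m(\alpha)\,d\alpha+O(m^{2/3})=\frac{\pi m}4+O(m^{2/3}). \tag{6.1}$$

Since $\sum_i\Delta_i^2=O(m^{-1/3})$, the run also satisfies

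$$\prod_i\cos\Delta_i=1-O(m^{-1/3}). \tag{6.2}$$

(2) *Upper bound.* In a jump, $yy_+<0$, and so

$$\cos\Delta=\frac{1+yy_+}{\sqrt{(1+y^2)(1+y_+^2)}}<\frac1m.$$

By (5.1) and (6.1), the rate of every cycle satisfies

$$-\log\rho\ge(4/\pi+o(1))(\log m)/m\qquad(m\to\infty).$$

For bounded $m$, (3.4) keeps $\rho$ away from 1. As $m\le M\sim\kappa$, and $(\log m)/m$ eventually decreases to zero, the upper bound follows.

(3) *A slow cycle.* Put $b=m+\sqrt{1+m^2}$. Differentiating (3.4) gives

$$\frac{d\alpha}{d\alpha_+}=1+\frac{w_m'(\alpha_+)}{1+w_m(\alpha_+)^2},\qquad w_m'(\alpha_+)=\frac{1+2my_+-y_+^2}{1+y_+^2}. \tag{6.3}$$

Thus $T_m$ does not expand angles wherever $y_+\in[-1/b,b]$.

Let $f_m(\alpha)=\alpha-\operatorname{arccot}w_m(\alpha)$. For each $\ell\ge2$, the quantity $f_m^{\ell-1}(\arctan b)$ is continuous in $m$, is negative at $m=0$, and tends to $\pi/2$ as $m\to\infty$. Choose a zero $m_\ell$. Read backwards, these iterates form a run of $T_{m_\ell}$ from $0$ to $b$ with $\ell-1$ steps. For bounded $m$ the increments $\Delta_i$ are bounded below, so $m_\ell\to\infty$. By (6.1), $m_\ell\sim4\ell/\pi$.

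Take $m=m_\ell$ with $\ell$ large, and let $L=[-1/b,0]$. For $y\in L$ we have $0<y_+\le m^{-1/3}$, and (3.1) gives $my_+^3=1-O(m^{-2/3})$. Consequently,

$$w_m(\alpha_+)\sim m^{1/3},\qquad w_m'(\alpha_+)\sim2m^{2/3}.$$

By (6.3), the first step contracts angles on $L$ by the factor $1/3+o(1)$.

By monotonicity, the next $\ell-2$ images of $L$ lie in $(0,b]$, so these steps do not expand. Thus $T_m^{\ell-1}(L)$ is an interval with right endpoint $b$ and angular length at most $(1/3+o(1))/b$. Since $\arctan b-\arctan(2b/3)\sim1/(2b)$, this interval lies in $(2b/3,b]$. Direct substitution gives

$$\varphi_m(-1/b)=\frac{2b}3-\frac1{3b}.$$

The ensuing jump therefore lands in $(-1/b,0)$, again without expansion. So $T_m^\ell$ is a contraction of $L$ into its interior, and $(m_\ell,0)$ is regular, with a cycle of length $\ell$.

At the jump we have $my_+>-1/2$, so $s\ge1/6$ by (3.2). Then (3.5) gives $\cos\Delta\ge\frac16(1+b^2)^{-1/2}$. Together with (6.2) and part (2), this shows that $\rho^\ell\asymp1/m$. Hence

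$$-\log\rho=(4/\pi+o(1))(\log m)/m.$$

Also, by (3.2), $t<1$ precisely when $0<y_+<m$. The cycle therefore has $\ell-2$ consecutive steps with $t<1$, followed by two with $t>1$. Its step lengths have minimal period $\ell$.

Finally, choose the largest $\ell$ with $m_\ell\le M$. Then $m_\ell\sim\kappa$ and $\ell\sim\pi\kappa/4$. Lemma 5.3 supplies an open cone of directions with limiting states as close to $(m_\ell,0)$ as we please, and Lemma 5.1 completes the proof. ∎

## 7. Examples and a remedy

Our first example is the principal square root of a Hermitian positive semidefinite matrix with a simple zero eigenvalue. Here $S=-X_*$ and $\kappa=1$. By Theorem 5.4, sufficiently close starts in almost every direction give the ratio $\sqrt2-1$, whatever the nonzero eigenvalues are.

Next, the example in [10, sec. 5] has two solvents with infinite condition number,

$$\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\begin{bmatrix}-1&0\\-2&0\end{bmatrix}.$$

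Both are simple singular solvents, with $\kappa=\sqrt2$ and $\kappa=\sqrt{10}$, respectively.

Large values of $\kappa$ already occur for $n=2$. For real $\tau$, the equation

$$X^2=\begin{bmatrix}0&\tau\\0&1\end{bmatrix}$$

has its right-hand side as a simple singular solvent, with $\kappa=1+\tau^2$. For $\tau=100$, the leading term in Theorem 6.1 corresponds to about 2000 iterations per decimal digit. The pure Newton method needs about 3.3.

The estimates of section 4 also suggest a remedy: omit the line search on every second step. The principle is that of [8], [9], [11], with the line search supplying the enlarged step.

**Corollary 7.1.** *Let $X_*$ be a simple singular solvent and let $\eta_0$ be sufficiently small. Take $t_k=1$ for even $k$ and use the exact line search for odd $k$. Then the iteration reaches $X_*$, or it converges to $X_*$ with*

$$\|Q(X_{2k+2})\|=O\big(\|Q(X_{2k})\|^{3/2}\big).$$

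*Proof.* By (4.2), a unit step gives $\|W_1\|=O(|z_0|\|W_0\|)$ and $\eta_1=O(|z_0|)$. The line search that follows does at least as well as $t=2$, so

$$\|Q(X_2)\|\le\|G_1\|=O(|z_0|\,\|W_0\|)=O(\|Q(X_0)\|^{3/2}).$$

Unless $X_2=X_*$, the proof of Theorem 4.2 gives $\eta_2=O(|z_0|)=O(\|Q(X_0)\|^{1/2})$. The argument can therefore be repeated. ∎

The unit steps need not reduce the residual, so this variant is intended for the final phase of the iteration.

## 8. Concluding remarks

Near a simple singular solvent, minimizing the residual at every step generically prevents the error from aligning closely enough with the null space for a doubled step to succeed. The step lengths settle into a cycle instead. When the shared eigenvalue is ill conditioned, this cycle can contain a long sequence of damped steps.

Our results are local and asymptotic, and the required closeness of the start depends on its direction. We have not obtained a closed form for the worst rate at intermediate values of $\kappa$, nor the smallest $\kappa$ at which it exceeds $1/2$. Solvents at which the derivative has a larger null space, and the transient behavior near nearly singular solvents, also remain to be analyzed.
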